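# Gaussian Graphical Learning under the PSD Constraint: An Exact Attenuation Law for Blockwise Missing Multimodal Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graphical learning from blockwise missing data usually starts from a positive semi-definite (PSD) pilot matrix, obtained by imputation, projection or shrinkage. We determine what any such pilot does, in high dimensions, to the dependence among features that an analyst selects afterwards. In expectation, the pilot multiplies that dependence entrywise by one matrix, its *mask*. Asymptotically, the possible masks are exactly the sums of PSD matrices supported on the observed patterns whose diagonal is at most one. No accuracy or smoothness is required of the pilot. The law holds unconditionally below the statistical detection threshold. For polynomial-time pilots, planted clique assumptions extend it to the computational threshold, beyond which it fails. We deduce the exact ceiling on the intermodality weight of a shrinkage pilot. We also show that if three modalities are never observed together, a pilot either erases the dependence among their features or creates a false edge.

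## 1 INTRODUCTION

In multimodal studies, whole modalities are often missing for groups of subjects. Every pair of modalities may be well observed even though no subject is complete. Each covariance can then be estimated without bias, but the assembled matrix is typically indefinite.

Standard software for Gaussian graphical models expects a PSD input. Loh and Wainwright (2012) avoid this requirement by changing the downstream estimator. More commonly, the input is repaired by imputation, by projection (Datta and Zou, 2017), or by shrinking the intermodality blocks (Yu et al., 2020). The DSGL method of Graves et al. (2026) shrinks those blocks by a weight $\alpha$ and shifts the spectrum. Its authors identify the tension between unbiasedness and positive semi-definiteness as a central difficulty. Fan et al. (2019) report simulations suggesting that projection also shrinks off-diagonal entries.

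These works analyze particular repairs. They leave open whether a better algorithm could produce one matrix that serves all later analyses. This is a high-dimensional form of the problem of an imputer who does not know the analyst's model (Meng, 1994). It differs from the setting of Verchand et al. (2026), who study computational limits when missingness may depend on the data.

We answer the question in a Gaussian feature model. The contributions are the following:

- We prove that every pilot, however nonlinear, acts on undetectable dependence as entrywise multiplication by a mask (Theorem 3.1).
- We identify the possible masks for every blockwise design and show that the signal thresholds in the law are sharp (Theorem 3.2).
- We prove a dichotomy between lost edges and false edges (Theorem 3.3).
- We compute the largest attainable $\alpha$ for standard designs (Section 4).

The proofs use several earlier ideas. Nagda and Raghavendra (2025), building on Hirahara and Shimizu (2024), used noise operators to show that efficient planted clique tests cannot beat low-degree polynomials. We adapt their idea to matrix statistics. A Cauchy–Schwarz bound on the resulting low-degree terms is too large by a factor $\sqrt n$. We recover that factor from the PSD constraint and a parity argument (Lemma A.3).

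Those terms are pseudo-calibration matrices (Barak et al., 2019), and bounding such matrices through flattenings goes back to Haagerup and Pisier (1993). Our passage from cliques to Gaussian samples uses devices from Berthet and Rigollet (2013), Ma and Wu (2015), Brennan et al. (2018) and Brennan and Bresler (2019).

### 1.1 NOTATION

The data matrix has $n$ independent $N(0,\Sigma)$ rows. Its $p$ variables are partitioned into modalities $\mathcal I_1,\dots,\mathcal I_M$ of sizes $p_1,\dots,p_M$, the smallest being $p_{\min}$. Row $r$ reveals the modalities in a deterministic pattern $J_r\subseteq[M]$. The set of distinct patterns is $\mathcal P$, and pattern $J$ occurs $n_J$ times. Every modality belongs to some pattern.

We write $\|B\|$, $\|B\|_F$ and $|B|_\infty$ for the operator, Frobenius and entrywise maximum norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The matrix $B^{\rm off}$ is $B$ with its diagonal set to zero. For an $M\times M$ matrix $A$, the product $A\circ B$ multiplies entry or block $(a,b)$ of $B$ by $A_{ab}$. Constants $C$ do not depend on $n$.

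**Assumption 1.1 (High Dimension).** *$M$ and $\mathcal P$ are fixed as $n\to\infty$. For some $c>0$, we have $p_{\min}\ge cp$ and $p^c\le n\le p^{1-c}$.*

This assumption is in force throughout.

### 1.2 GRAPHICAL MODELS FOR FEATURES

An analyst summarizes modality $a$ by a feature $v_a^Tx$, such as a regional average or a gene score. The vector $v_a$ has $k\le p_{\min}$ nonzero entries, all in $\mathcal I_a$ and equal to $\pm k^{-1/2}$. With $V=(v_1,\dots,v_M)$, we take

$$\Sigma=I_p+V\Theta V^T,\qquad 0\preceq\Theta\preceq\theta I_M. \tag{1}$$

The features have covariance $I+\Theta$, and their graph is the support of $(I+\Theta)^{-1}$. The analyst knows $V$, but the procedure that repairs the data does not. We therefore draw the supports and signs independently and uniformly.

### 1.3 PRELIMINARY COVARIANCE AND PILOTS

Let $\tilde\Sigma_{ij}$ average $x_{ri}x_{rj}$ over the rows that reveal both variables. If every pair of modalities is observed, then $E[V^T\tilde\Sigma V]=I+\Theta$.

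A *pilot* is a possibly randomized function $K$ of the observed entries whose value is a PSD $p\times p$ matrix with unit diagonal. Examples are the normalized DSGL matrix for standardized data, the correlation matrix of any imputed data set, and averages over multiple imputations. On average, the analyst receives

$$C_K(\Theta)=E[V^TKV].$$

The expectation includes $V$. If $K$ is equivariant under sign changes and permutations within modalities, every fixed $V$ gives the same value.

## 2 METHODOLOGY

### 2.1 THE MASK OF A PILOT

Let $W$ be an $n\times p$ standard Gaussian matrix. Write $w_{r,a}\in\mathbb R^p$ for its $r$th row with the entries outside $\mathcal I_a$ set to zero.

**Definition 2.1 (Mask).** *Run $K$ on the observed entries of $W$. The mask $A=A(K)$ is*

$$A_{ab}=\frac1{p_ap_b}\sum_{r:\,a,b\in J_r}E\big[w_{r,a}^TKw_{r,b}\big]. \tag{2}$$

The mask depends only on how the pilot treats pure noise. We also define

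$$\mathcal C=\Big\{\sum_{J\in\mathcal P}A^J:\ A^J\succeq0,\ A^J\text{ vanishes outside }J\times J\Big\},\qquad \mathcal A=\{A\in\mathcal C:\ \max_aA_{aa}\le1\}.$$

Cones of this form are classical in matrix completion (Agler et al., 1988). Membership in $\mathcal A$ is a semidefinite program whose size does not grow with $n$.

### 2.2 PILOT CONSTRUCTION FOR A PRESCRIBED MASK

**Algorithm 1.** Input: the data and $A=\sum_JA^J\in\mathcal A$.

1. For each $J$, compute the uncentered sample correlation matrix $R_J$ of the rows with pattern $J$, and pad it with zeros to size $p\times p$.
2. Return $K_A=\sum_JA^J\circ R_J+(I_p-A\circ I_p)$.

The output has unit diagonal and is PSD by the Schur product theorem.

## 3 THEORETICAL FINDINGS

We state three theorems, on attenuation, attainability and graphical recovery. Their proofs are in Appendix A.

### 3.1 THE ATTENUATION LAW

Algorithms may be randomized and receive polynomial-size advice, such as the design and the model parameters. As is customary, we allow exact arithmetic and Gaussian sampling; see Ma and Wu (2015) on discretization. An algorithm *distinguishes* two distributions if both of its error probabilities are at most $1/3$ for infinitely many input sizes.

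**Assumption 3.1 (Planted Clique).** *For every $\varepsilon\in(0,1/2)$, no polynomial-time algorithm distinguishes $G(N,1/2)$ from the same graph with a clique planted on $\lceil N^{1/2-\varepsilon}\rceil$ random vertices.*

**Assumption 3.2 (Bipartite Planted Clique; Brennan and Bresler, 2020).** *Let $N$ and $q$ be polynomially related. For every $\varepsilon\in(0,1/2)$, no polynomial-time algorithm distinguishes an $N\times q$ matrix of independent fair bits from one with a randomly placed all-ones submatrix of size $\lceil N^{1/2-\varepsilon}\rceil\times\lceil q^{1/2-\varepsilon}\rceil$.*

Put $\kappa=\min\{k,\sqrt p\}$ and $\eta=\theta\sqrt n/\kappa$.

**Theorem 3.1 (Attenuation Law).** *Fix $\delta>0$, let $\theta\ge1/n$, and suppose that one of the following holds.*

- *(a) $K$ is any pilot, and $\theta\le\min\{1/3,\ n^{-\delta}\sqrt{k/n}\}$.*
- *(b) $K$ runs in polynomial time, Assumption 3.1 holds, $k\le p^{1/2-\delta}$, and $\theta\le n^{-\delta}\min\{1,k/\sqrt n\}$.*
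- *(c) $K$ runs in polynomial time, Assumption 3.2 holds, $k\le p^{1/2-\delta}$, and $\theta\le n^{-\delta}k/\sqrt n$.*

*Then $A=A(K)$ lies in $\mathcal C$ and satisfies $A_{aa}\le1+C\sqrt{n/p}$. For all large $n$ and all $0\preceq\Theta\preceq\theta I$,*

$$\Big|\big(C_K(\Theta)-I-A\circ\Theta\big)_{ab}\Big|\le C\theta\Big\{\eta\log^2p+\mathbf 1_{a=b}\Big(\frac1k+\frac np\Big)\Big\}. \tag{3}$$

**Remark:** In each case $\eta\le n^{-\delta}$. Hence, when $k\to\infty$,

$$C_K(\Theta)=I+A\circ\Theta+o(\theta).$$

One mask serves all $\Theta$. The signal need not be small: case (a) allows constant $\theta$, and case (c) allows $\theta$ to grow polynomially.

### 3.2 ATTAINABILITY AND SHARPNESS

**Theorem 3.2 (Converse).**

1. *If $\min_Jn_J\to\infty$, the mask of $K_A$ converges to $A$ for every $A\in\mathcal A$.*
2. *Suppose that every pair of modalities is observed in at least $cn$ rows and that $\theta\le k$. Some polynomial-time pilot satisfies*
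$$|C_K(\Theta)-I-\Theta|_\infty\le C\big(k\sqrt{\log p/n}+\theta/k\big).$$
3. *If in addition $\theta\le1$ and $k\log p\le n$, some pilot with unrestricted running time satisfies*
$$|C_K(\Theta)-I-\Theta|_\infty\le C\big(\sqrt{k\log p/n}+\theta/k\big).$$

**Remark:** By part 1, the set of limiting masks is exactly $\mathcal A$. Parts 2 and 3 show that attenuation can be avoided just above the thresholds $k/\sqrt n$ and $\sqrt{k/n}$ in Theorem 3.1.

### 3.3 GRAPHICAL RECOVERY

For $\{a,m,b\}=\{1,2,3\}$ and $t>0$, define the *chain with middle $m$* by

$$\Theta_{aa}=\Theta_{mm}=\Theta_{bb}=2t,\qquad\Theta_{am}=\Theta_{bm}=t,\qquad\Theta_{ab}=\frac{t^2}{1+2t},$$

with zeros outside these three rows and columns. Diagonal dominance gives $0\preceq\Theta\preceq4tI$. Features $a$ and $b$ are conditionally independent given feature $m$.

**Theorem 3.3 (Lost Edges or False Edges).** *Suppose that no row reveals all of modalities 1, 2 and 3. Let $t\le1/12$ and $k\ge n^{1/2+\delta}$, and let the hypotheses of Theorem 3.1 hold with $\theta=4t$. Put $x=\max\{|A_{12}|,|A_{13}|,|A_{23}|\}$.*

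1. *For each of the three chains, all correlations among the three features in $C_K(\Theta)$ have magnitude at most $(x+o(1))t$.*
2. *For at least one chain, the partial correlation in $C_K(\Theta)$ between the two ends given the middle has magnitude at least $(x/4-o(1))t^2$. Its true value is zero.*

Thus a pilot that keeps a fixed fraction of any true edge creates, in one of the chains, a false edge comparable to the marginal correlation between the ends.

## 4 WORKED EXAMPLES

### 4.1 THE CEILING ON THE SHRINKAGE WEIGHT

Weighting the intermodality blocks by $\alpha$ corresponds to the mask $(1-\alpha)I+\alpha\mathbf 1\mathbf 1^T$. Let $\alpha^*$ be the largest $\alpha$ for which this matrix lies in $\mathcal A$. Since $\mathbf 1\mathbf 1^T$ spans an extreme ray of the PSD cone, $\alpha^*=1$ exactly when the design has complete cases.

Suppose that each pattern has at most $s$ modalities. Applying $|B_{ab}|\le(B_{aa}+B_{bb})/2$ to each PSD summand gives

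$$\sum_{a\ne b}|A_{ab}|\le(s-1)\operatorname{tr}A\qquad(A\in\mathcal C). \tag{4}$$

If all $s$-subsets occur, a multiple of $\sum_J\mathbf 1_J\mathbf 1_J^T$ attains equality with unit diagonal. Therefore

$$\alpha^*=\frac{s-1}{M-1}.$$

For three modalities observed in pairs, no method covered by Theorem 3.1 keeps more than half of the intermodality dependence on average.

### 4.2 A SHARED MODALITY

Let the patterns be $\{1,b\}$ for $b=2,\dots,M$. Then $A_{1b}^2\le A^{\{1,b\}}_{11}$ for $A\in\mathcal A$, so

$$\sum_{b\ge2}A_{1b}^2\le1.$$

All such values are attained, using the summands $(A_{1b},1)^T(A_{1b},1)$. Each covariance with modality 1 is directly estimable. Nevertheless, a pilot that preserves one of them fully must erase all the others.

### 4.3 RARE PATTERNS AND THE SIZE OF FALSE EDGES

Suppose that $EK_{ij}^2\le\sigma^2$ for $i\ne j$ on pure noise. By Cauchy–Schwarz, any $n_0$ rows contribute at most $\sigma\sqrt{n_0}+n_0/p_{\min}$ to an entry of (2). For a pilot with the usual accuracy $\sigma=O(\sqrt{\log p/n})$, adding $o(n/\log p)$ complete cases therefore does not enlarge the set of limiting masks.

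For Theorem 3.3, take $p=n^{1.5}$ and $k=n^{0.6}$, with each pair of modalities observed in a third of the rows. The partial correlation computed from $V^T\tilde\Sigma V$ is $O_P(n^{-1/2})$. Now consider a polynomial-time pilot with $x$ bounded away from zero. Case (b), with $t=n^{-0.05}/4$, gives a false edge of order $n^{-0.1}$. Case (c), with $t=1/12$, gives one of constant size. If instead $k=n^{1.2}$, case (a) gives a constant false edge with no computational assumption.

## 5 DISCUSSION

In the regimes of Theorem 3.1, the expected effect of any imputation or repair method on the features is reproduced, up to $o(\theta)$, by Algorithm 1, provided every pattern count grows. Choosing a method amounts to choosing a point of $\mathcal A$. Without complete cases, an analyst can avoid the attenuation by forming the features first and repairing the small matrix $V^T\tilde\Sigma V$ afterwards.

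The results have limits. Cases (b) and (c) are conditional. The law describes the expected feature matrix in model (1), and not its fluctuations. It concerns dependence spread over many individually weak covariances, so it does not contradict guarantees for individually detectable edges. It also gives no obstruction for the simulation designs of Graves et al. (2026), which contain many complete cases. The regime $p\asymp n$ remains open.

## A THEORETICAL SECTION: PROOFS

We expand $C_K(\Theta)$ in the signal amplitude. The term linear in $\Theta$ is the mask (A.1). The PSD constraint makes each higher term small (A.2). Undetectability of the signal lets us truncate the expansion at a fixed degree (A.3 and A.4).

Throughout, $n$ is large, and $G$ denotes a fresh standard Gaussian matrix. Constants may depend on fixed degrees.

### A.1 THE EXPANSION AND ITS LINEAR TERM

Regard $K$ as a function of the complete data matrix that ignores the missing entries. In analytic formulas we replace it by its mean over its internal randomness. This mean is still PSD with unit diagonal, so $|K_{ij}|\le1$.

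The complete data have the law of $W+S$, where $S=g\Theta^{1/2}V^T$ and $g$ is an independent $n\times M$ standard Gaussian matrix. Fix $a,b$ and put

$$Q=(v_av_b^T)^{\rm off},\qquad f(x)=E\langle Q,K(W+xS)\rangle.$$

Then $\sum_{ij}|Q_{ij}|\le k$, $\|Q\|_F\le1$, $|f|\le k$, and $C_K(\Theta)_{ab}=\mathbf 1_{a=b}+f(1)$.

We use standard facts about Wick products (Janson, 1997, Chapters 3 and 4). With indices $e_l\in[n]\times[p]$, let

$$H_d(W;S)=\sum_{e_1,\dots,e_d}S_{e_1}\cdots S_{e_d}\,{:}W_{e_1}\cdots W_{e_d}{:}\,.$$

For fixed $S$ and $S'$, we have $E[H_d(W;S)H_{d'}(W;S')]=\mathbf 1_{d=d'}\,d!\,\langle S,S'\rangle^d$. For bounded $F$, the function $x\mapsto E_WF(W+xS)$ is entire, and its $d$th derivative is $E_W[F(W+xS)H_d(W;S)]$. Consequently,

$$|f^{(d)}(x)|\le k\sqrt{d!}\;E\|S\|_F^d. \tag{5}$$

The Taylor coefficients of $f$ at zero are

$$f_d=E\langle K(W),P_d(W)\rangle,\qquad P_d(W)=\frac1{d!}E_{V,g}\big[Q\,H_d(W;S)\big].$$

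Since $EQ=0$, we have $f_0=0$. The odd coefficients vanish by the symmetry of $g$.

**Lemma A.1.** *The mask satisfies $A\in\mathcal C$ and $A_{aa}\le1+C\sqrt{n/p}$. If $a\ne b$, then $f_2=A_{ab}\Theta_{ab}$. If $a=b$, then $|f_2-A_{aa}\Theta_{aa}|\le C\theta(1/k+n/p)$.*

*Proof.* Since $K\succeq0$, row $r$ contributes to (2) the expectation of a Gram matrix indexed by $J_r$. Hence $A\in\mathcal C$. Let $W_a$ consist of the columns of $W$ in $\mathcal I_a$. The corresponding block of $K$ has trace $p_a$, so

$$A_{aa}\le E\|W_a\|^2/p_a\le\{(\sqrt n+\sqrt{p_a})^2+1\}/p_a.$$

Next, $E_gH_2(W;S)=\sum_r(w_r^TV\Theta V^Tw_r-\operatorname{tr}\Theta)$, where $w_r$ is row $r$ of $W$. Averaging over the signs of $V$ gives

$$f_2=\Theta_{ab}\sum_{i\in\mathcal I_a,\ j\in\mathcal I_b,\ i\ne j}E[v_{a,i}^2v_{b,j}^2]\sum_rE[K_{ij}W_{ri}W_{rj}].$$

Rows that miss $i$ or $j$ contribute zero. If $a\ne b$, then $E[v_{a,i}^2v_{b,j}^2]=1/(p_ap_b)$, and the claim follows. If $a=b$ and $n_a$ rows reveal modality $a$, the display equals $\Theta_{aa}(1-1/k)(p_aA_{aa}-n_a)/(p_a-1)$. ∎

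### A.2 THE HIGHER TERMS

The coefficient tensor of $P_d$ is

$$T_{i,j,e_1,\dots,e_d}=E[Q_{ij}S_{e_1}\cdots S_{e_d}]/d!.$$

It is symmetric in $e_1,\dots,e_d$.

**Lemma A.2.** *For fixed even $d\ge2$, we have $\|T\|_F^2\le C(\theta\sqrt n)^d\,p^{-2}\kappa^{2-d}$.*

*Proof.* Let primes denote an independent copy and put $X=\langle S,S'\rangle$. Then $d!^2\|T\|_F^2=E[\langle Q,Q'\rangle X^d]$.

For $i\in\mathcal I_h$, let $u_i=v_{h,i}v'_{h,i}$. Let $\xi_h$ be the inner product of the $h$th columns of $g\Theta^{1/2}$ and $g'\Theta^{1/2}$. Then

$$\langle Q,Q'\rangle=\sum_{i\in\mathcal I_a,\ j\in\mathcal I_b,\ i\ne j}u_iu_j,\qquad X=\sum_{h=1}^M\xi_h\sum_{l\in\mathcal I_h}u_l. \tag{6}$$

The vector $\xi$ is independent of $u$, and $\|\xi_h\|_{L^d}\le C\theta\sqrt n$.

A term $E[u_iu_ju_{l_1}\cdots u_{l_d}]$ vanishes unless every index occurs an even number of times. As $i\ne j$, the number $m$ of distinct indices then lies between $2$ and $d/2+1$. There are at most $Cp^m$ such terms, each of magnitude at most $k^{-d-2}(k/p_{\min})^{2m}$. Their total is at most

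$$Ck^{-d-2}\sum_{m=2}^{d/2+1}(k^2/p)^m\le Cp^{-2}\kappa^{2-d}.\qquad∎$$

**Lemma A.3.** *For fixed even $d\ge2$, we have $E\|P_d\|\le C(\log p)^{d/2}\|T\|_F/\sqrt n$. Consequently,*

$$|f_d|\le C\theta\,\eta^{d/2-1}(\log p)^{d/2}. \tag{7}$$

*Proof.* For $0\le m\le d$, let the *flattening* $T^{(m)}$ be $T$ arranged as a matrix with row index $(i,e_1,\dots,e_m)$ and column index $(j,e_{m+1},\dots,e_d)$.

A row index lists $m$ observations and $m+1$ variables, with repetitions. Its *signature* is the pair consisting of the set of observations and the set of variables that it lists an odd number of times. Define the signature of a column index in the same way.

The law of $(Q,S)$ is invariant under sign changes of any observation or variable. Hence an entry of $T^{(m)}$ vanishes unless its two signatures agree. Thus $T^{(m)}$ is block diagonal, with one block per signature.

One of $m$ and $m+1$ is odd, so the two sets in a signature are never both empty. They have at most $d+1$ elements each. The orbit of a signature under permutations of the observations, and of the variables within modalities, therefore has at least $\min\{n,p_{\min}\}=n$ members. These permutations also preserve $T$, so the blocks in one orbit have equal Frobenius norm. It follows that

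$$\sigma:=\max_m\|T^{(m)}\|\le\|T\|_F/\sqrt n.$$

By Wick's formula, $E\operatorname{tr}(P_dP_d^T)^\ell$ is a sum over perfect matchings of the $2\ell d$ indices of type $e$ in $2\ell$ copies of $T$, with no pair inside one copy. There are at most $(2\ell d)^{\ell d}$ matchings.

Fix a matching and the matrix index at which the trace starts. Contract the copies in their order around the trace. At each stage we hold a vector indexed by the current matrix index and by the $e$-indices whose partners come later. The next copy acts as a flattening, or its transpose, on the matrix index and the $e$-indices matched to that copy. It acts as the identity on the other indices. Each step therefore multiplies the Euclidean norm by at most $\sigma$.

The initial vector has norm one. Summing over matchings and starting indices gives

$$E\|P_d\|^{2\ell}\le p\,(2\ell d)^{\ell d}\sigma^{2\ell}.$$

Taking $\ell=\lceil\log p\rceil$ proves the first claim. Since $K\succeq0$ and $\operatorname{tr}K=p$, we have $|f_d|\le p\,E\|P_d\|$. Lemma A.2 now gives (7). ∎

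### A.3 HARDNESS OF WEAK DETECTION

**Lemma A.4.** *Let $0\preceq\Theta_0\preceq\theta_0I$. Suppose that the hardness assumption and the bounds on $k$ and $\theta$ in case (b) or (c) hold with $\theta_0$ in place of $\theta$. Fix $\gamma>0$. No polynomial-time test on complete data has, for infinitely many $n$, size at most $p^{-2\gamma-11}$ under $\Sigma=I$ and power at least $p^{-\gamma}$ against model (1) with $\Theta_0$ and random $V$.*

*Proof.* Suppose that such a test exists. Put $N=Mn$ and $\varepsilon=\delta/4$. Take $q=N$ in case (b) and $q=p_{\min}$ in case (c).

We construct an algorithm that, with vanishing error, detects in an $N\times q$ matrix of fair bits any planted all-ones submatrix $U_1\times U_2$ with

$$s_1=|U_1|\ge N^{1/2-\varepsilon},\qquad s_2=|U_2|\ge q^{1/2-\varepsilon}.$$

This contradicts Assumption 3.2 in case (c). In case (b), apply the algorithm to the off-diagonal $N\times N$ block of a graph on $2N$ vertices. A planted clique of size $\lceil(2N)^{1/2-\varepsilon/2}\rceil$ produces such a submatrix with probability tending to one, which contradicts Assumption 3.1.

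*Step 1: Gaussian entries.* Let $\mu=1/\log p$, let $\phi$ be the standard normal density, and put $h(z)=\min\{1,\tfrac12e^{2\mu z-2\mu^2}\}$. Replace each one by a draw with density proportional to $h\phi$, and each zero by a draw with density proportional to $(1-h)\phi$. Use rejection sampling with at most $p$ trials.

The function $2h\phi$ equals the $N(2\mu,1)$ density except on a tail of mass $e^{-\Omega(\log^2p)}$. Up to total variation $o(1)$, we therefore obtain $Y_0=W$ under the null and $Y_0=W+2\mu\mathbf 1_{U_1}\mathbf 1_{U_2}^T$ under the alternative. Here $W$ is $N\times q$.

*Step 2: a weak test for $Y=W+\mu\mathbf 1_{U_1}\mathbf 1_{U_2}^T$.* Guess $(s_1,s_2)$ uniformly among the admissible values. We describe the effect of the following operations when the guess is correct.

(i) Let $\ell=\lceil k/s_2\rceil$. Combine each column with $\ell-1$ fresh noise columns by an orthogonal matrix whose first column is constant. This yields $\ell$ columns with independent noise and with the signal divided by $\sqrt\ell$. The total number of columns is $\ell q\le p_{\min}$, because $\ell=1$ in case (c) and $\ell q\le N+kN^{1/2+\varepsilon}$ in case (b).

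(ii) Keep each column with probability $k/(\ell s_2)$, and replace the others by noise. The number of signal columns kept is binomial with mode $k$, so it equals $k$ with probability at least $1/(p+1)$. The signal is then $\beta zu^T$, where $z$ is a unit vector and $u$ has $k$ entries equal to $k^{-1/2}$. The bound on $\theta_0$ gives

$$\beta^2=\mu^2s_1k/\ell\ \ge\ \tfrac12\mu^2s_1\min\{k,s_2\}\ \ge\ 4N\theta_0.$$

(iii) Draw a Haar orthogonal matrix $O$ and an independent $\chi\sim\chi_N$. Put $\rho=\min\{1,\sqrt{\theta_0}\chi/\beta\}$, and replace the current matrix $Y$ by $\rho OY+\sqrt{1-\rho^2}\,G$. Except on the event $\chi>2\sqrt N$, of probability at most $e^{-N/2}$, the signal becomes $\sqrt{\theta_0}(\chi Oz)u^T$. The vector $\chi Oz$ is standard Gaussian.

(iv) Split the rows into blocks $Y_1,\dots,Y_M$ of $n$ rows each. With $B=(\Theta_0/\theta_0)^{1/2}$, form

$$Z_a=\sum_lB_{al}Y_l+\sum_l\big((I-B^2)^{1/2}\big)_{al}G_l.$$

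Pad $Z_a$ with noise to $p_a$ columns, and apply an independent uniform signed permutation to its columns.

When the guess is correct and (ii) keeps $k$ signal columns, $(Z_1,\dots,Z_M)$ is within total variation $e^{-N/2}$ of model (1) with $\Theta_0$. Under the null it is exactly standard Gaussian, for every guess. Running the assumed test on it therefore gives size at most $p^{-2\gamma-11}$. For each fixed $U_1,U_2$, the power is at least

$$\frac{p^{-\gamma}-e^{-N/2}}{Nq(p+1)}\ge p^{-\gamma-4}.$$

*Step 3: amplification.* Reverse hypercontractivity (Borell, 1982; Mossel et al., 2006) implies the following. If $W,W'$ are standard Gaussian arrays with entrywise correlation $1/2$, and $\varphi,\psi$ take values in $[0,1]$, then

$$E[\varphi(W)\psi(W')]\ge(E\varphi)^2(E\psi)^2.$$

Run the weak test on $Y_0/2+(\sqrt3/2)G$, whose noise is $W'=W/2+(\sqrt3/2)G$. Let $\psi(W')$ be its rejection probability under the alternative. Let $\varphi$ indicate the event $E[\psi(W')\mid W]\le p^{-2\gamma-9}$. The inequality gives

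$$p^{-2\gamma-9}E\varphi\ge(E\varphi)^2p^{-2\gamma-8},$$

so $E\varphi\le1/p$.

Repeat the run $\lceil p^{2\gamma+10}\rceil$ times with fresh randomness, and reject if any run rejects. The power tends to one. The size is $O(1/p)$ by a union bound. ∎

### A.4 TRUNCATION

Put $\Lambda=n^{\delta/8}$. The next lemma says that $f$ behaves like a polynomial on $[0,\Lambda]$.

**Lemma A.5.** *In cases (b) and (c), for each $\gamma>0$ there is an integer $D$ with the following property. Let a bounded number of points $x_l\in[0,\Lambda]$ and weights $c_l$ satisfy $\sum_l|c_l|\le1$ and $\sum_lc_lx_l^d=0$ for $0\le d\le D$. Then $|\sum_lc_lf(x_l)|\le p^{-\gamma}$ for all large $n$, uniformly in $\Theta$.*

*Proof.* Suppose that the bound fails for infinitely many $n$. We test $Z=W$ against $Z=W+\Lambda^2S$. The alternative has parameter $\Theta_0=n^{\delta/2}\Theta$, so Lemma A.4 applies with $\delta/2$ in place of $\delta$.

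Let $\mathsf T_\rho K(Z)=E_GK(\rho Z+\sqrt{1-\rho^2}\,G)$, and define

$$\Delta(Z)=\sum_lc_l\,\mathsf T_{x_l/\Lambda^2}K(Z).$$

Then $|\Delta|_\infty\le1$. Put $\zeta=p^{-\gamma-1}$.

The operator $\mathsf T_\rho$ multiplies the Hermite component of degree $d$ by $\rho^d$. The combined multiplier in $\Delta$ vanishes for $d\le D$ and has magnitude at most $\Lambda^{-D}$ otherwise. Under the null, therefore, $E\Delta_{ij}^2\le\Lambda^{-2D}$, and

$$P(|\Delta|_\infty\ge\zeta/8)\le64\,p^{2\gamma+4}\Lambda^{-2D}.$$

Under the alternative, $E\langle Q,\Delta\rangle=\sum_lc_lf(x_l)$. Since $\sum|Q_{ij}|\le p$, we get $E|\Delta|_\infty\ge\zeta$. Hence $P(|\Delta|_\infty\ge\zeta/2)\ge\zeta/2$.

By Hoeffding's inequality, polynomially many calls to the pilot estimate all entries of $\Delta$ within $\zeta/8$, except with probability $e^{-p}$. Reject when an estimated entry has magnitude at least $\zeta/4$. The power is at least $p^{-\gamma-2}$. Since $\Lambda\ge p^{c\delta/8}$, a large fixed $D$ makes the size at most $p^{-2(\gamma+2)-11}$. This contradicts Lemma A.4. ∎

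**Lemma A.6.** *In each case of Theorem 3.1, there is a fixed $d_0$ such that*

$$\Big|f(1)-\sum_{d\le d_0}f_d\Big|\le Cp^{-3}.$$

*Proof in cases (b) and (c).* Choose $d_0$ with $\Lambda^{-d_0}\le p^{-5}$. Then choose $D\ge2d_0+4$ large enough for Lemma A.5 with $\gamma=2d_0+4$.

Let the numbers $\omega_{jl}$ solve the Vandermonde system $\sum_{l=0}^D\omega_{jl}(l/D)^d=\mathbf 1_{j=d}$ for $0\le j,d\le D$. For $h>0$, the functional

$$E_{j,h}(\varphi)=h^{-j}\sum_l\omega_{jl}\,\varphi(hl/D)$$

returns the $j$th coefficient of any polynomial $\varphi$ of degree at most $D$. Therefore

$$\mathcal L(\varphi)=\varphi(1)-\sum_{j\le d_0}E_{j,p^{-2}}(\varphi)-\sum_{d_0<j\le D}E_{j,\Lambda}(\varphi)$$

annihilates these polynomials. Its nodes lie in $[0,\Lambda]$, and its absolute weights sum to at most $p^{2d_0+1}$. Lemma A.5 gives $|\mathcal L(f)|\le p^{-3}$.

Since $|f|\le p$, the second sum in $\mathcal L(f)$ is $O(p\Lambda^{-d_0})=O(p^{-4})$.

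For the first sum, note that $n\theta\le p^2$, so $E\|S\|_F^{D+1}\le Cp^{D+1}$. By (5), $f$ is within $Cp^{-D}$ of its degree-$D$ Taylor polynomial on $[0,p^{-2}]$. Hence $|E_{j,p^{-2}}(f)-f_j|\le Cp^{2d_0-D}=O(p^{-4})$ for $j\le d_0$. Combining the three bounds proves the claim.

*Proof in case (a).* We have $\sum_d\|S\|_F^d/\sqrt{d!}\le\sqrt2\,e^{\|S\|_F^2}$, which is integrable because $\theta\le1/3$. We may therefore average the Taylor series for fixed $(V,g)$ term by term, and $f(1)=\sum_df_d$.

The $P_d$ are orthogonal, $E\|P_d\|_F^2\le E|X|^d/d!$, and $\|K\|_F\le p$. Thus

$$\Big|\sum_{d>d_0}f_d\Big|^2\le p^2E\big[|X|^{d_0+1}e^{|X|}\big]\le p^2\big(EX^{2d_0+2}\big)^{1/2}\big(Ee^{2|X|}\big)^{1/2}.$$

The overlaps $o_h=v_h^Tv_h'$ are independent and sub-Gaussian with variance proxy $1/k$. By (6), each fixed moment norm of $X$ is at most $C\theta\sqrt{n/k}\le Cn^{-\delta}$.

Let $B=\Theta^{1/2}\operatorname{diag}(o_1,\dots,o_M)\Theta^{1/2}$. Then $\|B\|\le1/3$, and

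$$E[e^{\pm2X}\mid V,V']=\det(I-4B^2)^{-n/2}\le\exp\Big(4n\theta^2\sum_ho_h^2\Big).$$

The right side has bounded expectation because $n\theta^2/k\to0$. The squared tail is therefore at most $Cp^2n^{-\delta(d_0+1)}$, and a large fixed $d_0$ suffices. ∎

### A.5 THEOREM 3.1

Lemma A.1 gives the properties of $A$ and evaluates $f_2$. Since $\eta\log p\to0$, summing (7) over even $d$ with $4\le d\le d_0$ gives at most $C\theta\eta\log^2p$. The remainder in Lemma A.6 is absorbed, because $\theta\ge1/n$ implies $\theta\eta\ge p^{-3}$. This proves (3). ∎

### A.6 THEOREM 3.2

For independent standard Gaussian vectors $w,w'\in\mathbb R^m$,

$$E\frac{\langle w,w'\rangle^2}{\|w\|\,\|w'\|}=\frac{(E\|w\|)^2}{m}\in[1-1/m,\,1].$$

With $m=n_J$, this is the value of $E[(R_J)_{ij}\sum_rW_{ri}W_{rj}]$ for distinct variables $i,j$ revealed by $J$. Substituting in (2) shows that the mask of $K_A$ is $A+O(1/\min_Jn_J+n/p)$. This proves part 1.

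For the other parts, $I+\Sigma^{\rm off}\succeq(1-\theta/k)I\succeq0$, so $I+\Sigma^{\rm off}$ is PSD with unit diagonal. Let $\mathcal N$ be a seminorm that ignores the diagonal, and let $K$ minimize $\mathcal N(K-\tilde\Sigma)$ over PSD matrices with unit diagonal. The triangle inequality gives

$$\mathcal N(K-\Sigma)\le2\mathcal N(\tilde\Sigma-\Sigma).$$

Also, $\langle Q,\Sigma\rangle=\Theta_{ab}(1-\mathbf 1_{a=b}/k)$, which accounts for the term $\theta/k$.

For part 2, take $\mathcal N(B)=|B^{\rm off}|_\infty$. The minimization is a semidefinite program, which we solve to accuracy $1/p$. Since $\Sigma_{ii}\le2$, Bernstein's inequality gives $E\mathcal N(\tilde\Sigma-\Sigma)\le C\sqrt{\log p/n}$. The claim follows from $|\langle Q,B\rangle|\le k\,\mathcal N(B)$.

For part 3, let $\mathcal N(B)$ be the maximum of $|\langle Q',B\rangle|$ over the at most $M^2(2p)^{2k}$ possible matrices $Q'$. Each $\langle Q',\tilde\Sigma-\Sigma\rangle$ averages at least $cn$ independent centered Gaussian quadratic forms. Their sub-exponential norms are bounded, because $\|Q'\|_F\le1$ and $\|\Sigma\|\le2$. Bernstein's inequality and a union bound give $E\mathcal N(\tilde\Sigma-\Sigma)\le C\sqrt{k\log p/n}$. ∎

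### A.7 THEOREM 3.3

Write $\bar C=C_K(\Theta)$. The ratio $\kappa/\sqrt n$ grows polynomially, so (3) gives

$$\bar C_{ab}=A_{ab}\Theta_{ab}+o(t^2)\quad(a\ne b),\qquad1-o(1)\le\bar C_{aa}\le\tfrac76+o(1).$$

Part 1 follows at once.

For part 2, choose the ends $a,b$ so that $|A_{ab}|=x$. The restriction of $A$ to $\{1,2,3\}$ is a sum of PSD matrices supported on at most two indices each. By (4),

$$|A_{12}|+|A_{13}|+|A_{23}|\le\tfrac32+o(1).$$

The smaller of $|A_{am}|$ and $|A_{bm}|$ is thus at most $1/2+o(1)$, and the larger is at most $x$. Since $1/(1+2t)\ge6/7$,

$$|\bar C_{ab}\bar C_{mm}-\bar C_{am}\bar C_{bm}|\ge\Big(\frac{6x}7-\frac x2-o(1)\Big)t^2.$$

The magnitude of the partial correlation is this quantity divided by

$$\big\{(\bar C_{aa}\bar C_{mm}-\bar C_{am}^2)(\bar C_{bb}\bar C_{mm}-\bar C_{bm}^2)\big\}^{1/2}\le\frac{49}{36}+o(1).$$

As $(5/14)(36/49)>1/4$, part 2 follows. ∎
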